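\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,textcomp,amsmath,amssymb,amsthm,pgfplots,hyperref}
\pgfplotsset{compat=1.5.1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\capra}{\text{\textcent}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Top}{top}

\title{The size of polyhedral-like lower bounds\\ for the $\ell_0$ pseudonorm}
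\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For suitable source norms on $\RR^d$, the $\ell_0$ pseudonorm is a supremum of Capra-affine functions. Finite maxima of such functions have been proposed as lower models for sparse optimization. We study how many pieces a model needs in order to prove that $\ell_0>k$ on a constraint set, when $k$ and $d/k$ are large. For every symmetric source norm and every solvable system of $o\big(k\log(d/k)/\log\log(d/k)\big)$ linear equations, at least $\binom dk^{1-o(1)}$ pieces are needed, which is essentially one per support. This threshold is sharp: with a constant times $k\log(d/k)/\log\log(d/k)$ equations, $\binom dk^{o(1)}$ pieces can suffice. For the Euclidean source norm, the threshold is of order $k\log(d/k)$. We also compute, for the $\ell_p$ source norms with $2\le p<\infty$, the exact exponent of the number of pieces needed on the vectors that lie at a given relative distance from the $k$-sparse ones. In the Euclidean case, this exponent has a closed form and vanishes exactly from an angle of $30$ degrees on.
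\end{abstract}

\section{Introduction}

Sparse optimization deals with the $\ell_0$ pseudonorm, that is, with the cardinality of the support of a vector. The Fenchel biconjugate of this function is zero. Chancelier and De~Lara~\cite{CD1,CD2,CD3} found that the situation changes when the scalar product is divided by a source norm of the primal variable. For the resulting Capra (constant along primal rays) coupling and for many source norms, $\ell_0$ is the supremum of its Capra-affine minorants. Le~Franc, Chancelier and De~Lara~\cite{LCD} then computed the Capra-subdifferential of $\ell_0$ for the $\ell_p$ source norms. They used it to build \emph{polyhedral-like} lower bounds, which are maxima of finitely many such minorants. These bounds are the models of the Capra-cutting plane method, for which a convergence result is given in~\cite{RCDL}. To our knowledge, the number of pieces that they require has not been estimated. It was therefore not known whether this approach can improve on the enumeration of supports, or whether the choice of the source norm can help.

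This article answers both questions for linear constraints. Consider a system of $m$ equations in $d$ unknowns, and a polyhedral-like lower bound which proves that all nonzero solutions have more than $k$ nonzero coordinates. Our main result is that this bound has at least $\binom dk^{1-o(1)}$ pieces whenever
\[
m=o\Big(\frac{k\log(d/k)}{\log\log(d/k)}\Big).
\]
This holds for every matrix and every symmetric source norm, even one designed for the matrix at hand. We show that the order of this threshold is optimal, and that the threshold for the Euclidean source norm is $k\log(d/k)$. In a second result, we drop the linear structure and determine the number of pieces needed on all vectors that are not too close to being $k$-sparse, for every $\ell_p$ source norm.

The scale $k\log(d/k)$ is that of the Gelfand widths of the $\ell_1$ ball and of sparse recovery by $\ell_1$ minimization. We borrow from the lower bounds in that area~\cite{FPRU,DIPW} the idea of comparing volumes in the image of the matrix. Those bounds count equations, whereas we count minorants. Counting inequalities is also the subject of the polyhedral approximation of convex bodies~\cite{Barvinok} and of relaxation complexity~\cite{KW}. For a different cutting plane method, which works on binary variables, a transition in running time was observed numerically in~\cite{BVP}. Other borrowed tools are credited where they are used.

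In \S\ref{sec:background}, we recall the Capra coupling and define the quantity under study. We treat linear constraints in \S\ref{sec:linear}, and compute exact exponents in \S\ref{sec:exponent}. In \S\ref{sec:discussion}, we illustrate the Euclidean case and discuss the scope of the results.

\section{Background on the Capra coupling and polyhedral-like lower bounds}
\label{sec:background}

We write $[d]=\{1,\dots,d\}$. For $K\subseteq[d]$, we denote by $-K$ its complement and by $\mathbf 1_K$ its indicator vector, and $x_K$ is obtained from $x\in\RR^d$ by setting the coordinates in $-K$ to zero. We set $\ell_0(x)=|\supp x|$, and call $x$ \emph{$k$-sparse} if $\ell_0(x)\le k$. The vector $\sign(x)$ is defined coordinatewise, with $\sign(0)=1$. The set $\Top_j(y)$ consists of the indices of the $j$ largest $|y_i|$, ties being broken by index, and $\|y\|_{(j,q)}=\|y_{\Top_j(y)}\|_q$. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is nondecreasing in each $|x_i|$.

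Asymptotic statements refer to an arbitrary sequence of instances along which
\begin{equation}\label{eq:regime}
k\to\infty\quad\text{and}\quad \Lambda:=\log(d/k)\to\infty ,
\end{equation}
and the corresponding inequalities are meant to hold far enough along the sequence. In this regime, $\log\binom dk=(1+o(1))k\Lambda$ and $\log d=o(k\Lambda)$. The probabilistic tools are collected in Appendix~\ref{app}.

\subsection{Capra-affine minorants}

\begin{definition}[\cite{CD2}]
Let $\tn\cdot$ be a norm on $\RR^d$, the \emph{source norm}. The Capra coupling is $\capra(x,y)=\ps xy/\tn x$ for $x\ne0$, with $\capra(0,y)=0$. The Capra-conjugate of $\ell_0$ is $\ell_0^{\capra}(y)=\sup_x\big(\capra(x,y)-\ell_0(x)\big)$.
\end{definition}

The largest Capra-affine minorant of $\ell_0$ with slope $y$ is $\capra(\cdot,y)-\ell_0^{\capra}(y)$. One says that $\ell_0$ is \emph{Capra-convex} if it is the supremum of these minorants. By~\cite[Theorem~1]{CD3}, this is the case when the source norm and its dual are both strictly increasing in each $|x_i|$. The polyhedral-like lower bounds of~\cite[\S4.2]{LCD} are of the form
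\[
x\mapsto\max_{y\in Y}\big(\capra(x,y)-\ell_0^{\capra}(y)\big),\qquad Y\subseteq\RR^d\text{ finite}.
\]
We allow arbitrary slopes $y$, whether or not they are Capra-subgradients at feasible points. Since $\ell_0$ takes integer values, such a bound proves that $\ell_0\ge k+1$ wherever it exceeds~$k$.

\begin{definition}
Let $1\le k<d$. A vector $y$ \emph{covers} $x$ if $\capra(x,y)-\ell_0^{\capra}(y)>k$. For $X\subseteq\RR^d\setminus\{0\}$, let $N_k(X)$ be the least cardinality of a finite set $Y$ such that every $x\in X$ is covered by some $y\in Y$. If there is no such set, $N_k(X)=+\infty$.
\end{definition}

The number $c=\ell_0^{\capra}(y)$ is the least $c\ge0$ such that
\begin{equation}\label{eq:valid}
\ps wy\le\big(c+\ell_0(w)\big)\tn w,\qquad\forall w\in\RR^d,
\end{equation}
and $y$ covers $x$ if and only if
\begin{equation}\label{eq:cover}
\ps xy>(c+k)\tn x .
\end{equation}

\subsection{The case of the $\ell_p$ source norms}

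In this subsection, the source norm is $\|\cdot\|_p$ with $1<p<\infty$, and $1/p+1/q=1$. We say that $y$ \emph{separates} $x$ if $\ps xy>\|x\|_p\|y\|_{(k,q)}$. By H\"older's inequality, this forces $\ell_0(y)>k$. The first lemma shows that covering may be replaced with separating in the definition of $N_k(X)$. It rests on the concavity argument of~\cite[\S3.1]{LCD}.

\begin{lemma}\label{le:separate}
If $y$ covers $x$, then $y$ separates $x$. Conversely, every $y$ has a positive multiple that covers all the vectors that $y$ separates.
\end{lemma}

\begin{proof}
Let $f(j)=\|y\|_{(j,q)}$ for $0\le j\le d$. By H\"older's inequality and its equality case, $\ell_0^{\capra}(\lambda y)=\max_j(\lambda f(j)-j)$ for $\lambda>0$. Taking $\lambda=1$ and $j=k$ gives the first assertion. For the second, we may assume that $\ell_0(y)>k$, and set $\lambda=1/(f(k+1)-f(k))$. The sequence $f^q$ is concave, hence so is $f$, and the maximum is attained at $j=k$. For the vector $\lambda y$, \eqref{eq:cover} then reads $\ps xy>f(k)\|x\|_p$.
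\end{proof}

We introduce the function $\psi(a)=qa-(q-1)a^p$ on $\RR_+$. It satisfies $\psi(a)\le\min(1,qa)$ and $\psi(1)=1$, and it decreases on $[1,\infty)$.

\begin{lemma}\label{le:psi}
If $y$ separates $x$, there exist $\tau>0$ and $G\subseteq\Top_k(y)$ such that $|x_i|>\tau$ for all $i\in G$ and
\begin{equation}\label{eq:psi}
k<|G|+\sum_{i\notin G}\psi\big(|x_i|/\tau\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\Top_k(y)$. Scale $y$ so that $\min_{i\in H}|y_i|=1$, and let $W=\sum_{i\in H}|y_i|^q$. Choose $\tau$ so that the numbers $\xi_i=|x_i|/\tau$ satisfy $\sum_i\xi_i^p=W$. Separation gives $\sum_i\xi_i|y_i|>W$, that is, $q\sum_i\xi_i|y_i|-(q-1)\sum_i\xi_i^p-W>0$. As $|y_i|\le1$ outside $H$, we obtain
\[
k<\sum_{i\notin H}\psi(\xi_i)+\sum_{i\in H}\big(1+q\xi_i|y_i|-(q-1)\xi_i^p-|y_i|^q\big).
\]
Each term of the last sum is at most $1$, by Young's inequality. If $\xi_i\le1$, the term is a nonincreasing function of $|y_i|\ge1$, so it is at most $\psi(\xi_i)$. We take $G=\{i\in H:\xi_i>1\}$.
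\end{proof}

\section{Number of pieces under linear constraints}
\label{sec:linear}

For $A\in\RR^{m\times d}$ and $b$ in the range of $A$, we set
\[
X(A,b)=\{x\in\RR^d\setminus\{0\}:Ax=b\}.
\]
Minimizing $\ell_0$ on this set is the basic problem of compressed sensing when $b\ne0$, and gives the spark of $A$ when $b=0$. If $\ell_0$ is Capra-convex and the spark exceeds $k$, as it does for generic $A$ with $m\ge k$, then $N_k(X(A,0))$ is finite by compactness. The following theorem is our main result.

\begin{theorem}\label{th:linear}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(i)] If $m=o(k\Lambda/\log\Lambda)$, then for every symmetric source norm, every $A\in\RR^{m\times d}$ and every $b$ in the range of $A$,
\begin{equation}\label{eq:large}
N_k\big(X(A,b)\big)\ge\binom dk^{1-o(1)} .
\end{equation}
\item[(ii)] If $m\ge40k\Lambda/\log\Lambda$, there exist a symmetric source norm, for which $\ell_0$ is Capra-convex, and a matrix $A\in\RR^{m\times d}$ such that
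\begin{equation}\label{eq:small}
N_k\big(X(A,0)\big)\le\binom dk^{o(1)} .
\end{equation}
\item[(iii)] If the source norm is $\|\cdot\|_p$, with $1<p<\infty$ fixed, and if $m=o(k\Lambda)$, then~\eqref{eq:large} holds for every $A\in\RR^{m\times d}$ and every $b$ in the range of $A$.
\item[(iv)] If the source norm is $\|\cdot\|_2$ and if $m/(k\Lambda)\to\infty$, then~\eqref{eq:small} holds for some $A\in\RR^{m\times d}$.
\end{itemize}
\end{theorem}

The proof has four steps. In \S\ref{sec:lift}, we show that every system with few equations has many solutions of a prescribed shape. In \S\ref{sec:dichotomy}, we show that, for any symmetric norm, a vector $y$ covering such a solution has to match either its support or a long list of its signs. In \S\ref{sec:matrices}, we construct the matrices for (ii) and (iv). We assemble these results in \S\ref{sec:proof}.

\subsection{Solutions of a prescribed shape}
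\label{sec:lift}

For $K\subseteq[d]$, we set
\[
P_K=\{v\in\RR^d:\supp v\subseteq K,\ \|v\|_\infty\le1,\ \|v\|_1\le k\}.
\]
We also set $\widehat X=\{x:Ax=\mu b\text{ for some }\mu>0\}$. This set is stable under sums and positive scalings. Its nonzero elements are the positive multiples of the elements of $X(A,b)$, so they are covered by any set that covers $X(A,b)$.

The next lemma corrects a random vector into an element of $\widehat X$. To handle arbitrary symmetric norms, we need the correction to lie outside the support of that vector.

\begin{lemma}\label{le:lift}
Suppose that $A$ has rank $m$, with $k\le m\le k\Lambda$. There exist disjoint sets $I,J\subseteq[d]$, with $|I|\ge d/(2\Lambda)$, that have the following property. If $0<\eta\le1$ and if $W,W'$ are independent and identically distributed in $P_I$, then
\[
\PP\big(\exists v\in\eta P_J:\ W-W'+v\in\widehat X\big)\ge(\eta/1000)^m .
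\]
\end{lemma}

\begin{proof}
Let $Q_K=AP_K$, a centrally symmetric convex subset of $\RR^m$. Let $J_0$ index $m$ columns of $A$ whose determinant has the largest absolute value $\Delta>0$. As $P_{J_0}$ contains the cube $\frac km[-1,1]^{J_0}$, we have $\vol Q_{J_0}\ge(2k/m)^m\Delta$.

First, we bound $\vol Q_{[d]}$. Write a point of $Q_{[d]}$ as $Av$, where $v\in P_{[d]}$ has as few coordinates with $0<|v_i|<1$ as possible. There are at most $m+1$ of them. Otherwise we could move them, keeping $Av$ and $\|v\|_1$ fixed, until one reaches $0$ or $\pm1$. Thus $\ell_0(v)\le k+m+1\le3m$, and $Q_{[d]}$ is covered by the zonotopes $A[-1,1]^S$ with $|S|=3m$. There are at most $(d/m)^{3m}$ of these. The volume of each is $2^m$ times the sum of the absolute values of its $\binom{3m}m\le8^m$ maximal minors. Therefore
\[
\frac{\vol Q_{[d]}}{\vol Q_{J_0}}\le\Big(\frac dm\Big)^{3m}8^m\Big(\frac mk\Big)^m\le e^{4m\Lambda}.
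\]

Second, we choose $I$ and $J$. Take $\lceil\Lambda\rceil$ disjoint subsets of $-J_0$, each with at least $d/(2\Lambda)$ elements, and add them to $J_0$ one after the other. At one of these steps, a set $I$ is added to the current set $J\supseteq J_0$ and $\vol Q_{I\cup J}\le e^{4m}\vol Q_J$.

Third, take a maximal family of disjoint translates of $\frac\eta8Q_J$ with centers in $Q_I$. They lie in $2Q_{I\cup J}$, so their number $M$ is at most $(16e^4/\eta)^m\le(1000/\eta)^m$. The translates of $\frac\eta4Q_J$ with the same centers cover $Q_I$, and yield a partition of $Q_I$ into at most $M$ cells. By the Cauchy--Schwarz inequality, $AW$ and $AW'$ fall in the same cell with probability at least $1/M$. In that case, $A(W-W'+v')=0$ for some $v'\in\frac\eta2P_J$. We obtain $v$ by adding to $v'$ a small positive multiple of the solution of $Ax=b$ supported in $J_0$.
\end{proof}

\subsection{A dichotomy for symmetric norms}
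\label{sec:dichotomy}

In this subsection, the source norm is symmetric, and $n,j,D$ are positive integers with $j+n\le k$, $D\ge13k$ and $4D+k\le d$. We set
\begin{equation}\label{eq:Theta}
\eta=\frac{n^2}{2kD},\qquad \varphi(l)=\tn{\mathbf 1_{[l]}},\qquad
\Theta=\tn{\mathbf 1_{[j]}+\tfrac{3k}D\mathbf 1_{[j+D]\setminus[j]}} .
\end{equation}
For $K\subseteq[d]$, $v\in\eta P_K$ and $y\in\RR^d$, we have
\begin{equation}\label{eq:dust}
\ps vy\le\eta\|y_K\|_{(k,1)}\le\eta\frac kn\|y_K\|_{(n,1)}=\frac n{2D}\|y_K\|_{(n,1)} .
\end{equation}
We compare $\Theta$ with $\varphi(j+n)$. When $\Theta$ is the smaller of the two, a vector that covers an almost sparse vector must locate its support.

\begin{lemma}\label{le:supports}
Suppose that $\Theta\le\varphi(j+n)$. Let $z\in\{0,\pm1\}^d$ have support $L$, with $j+n\le|L|\le k-n$, and let $v\in\eta P_{-L}$. If $y$ covers $z+v$, then $|L\cap\Top_{D+k}(y)|>j$.
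\end{lemma}

\begin{proof}
We set $l=|L|$, $c=\ell_0^{\capra}(y)$, $H=\Top_{D+k}(y)$, $t=\min_{i\in H}|y_i|$ and $V=\|y_{-L}\|_{(n,1)}$. Suppose that $|L\cap H|\le j$. We can then choose $F\subseteq L\setminus H$ with $|F|=l-j\ge n$, and $|y_i|\le t$ on $F$.

Since $\tn{z+v}\ge\varphi(l)$, \eqref{eq:cover} and~\eqref{eq:dust} give
\begin{equation}\label{eq:zy}
\ps zy>(c+k)\varphi(l)-\frac n{2D}V .
\end{equation}
If $w\in\{0,\pm1\}^d$ has $l$ nonzero coordinates, then $\ps wy\le(c+k-n)\varphi(l)$ by~\eqref{eq:valid}. Hence
\[
\ps{w-z}y+n\varphi(l)<\frac n{2D}V .
\]
We use this inequality twice. With $w=z$, it gives $D\varphi(l)<V/2$. Next, let $w$ be obtained from $z$ by deleting $n$ coordinates in $F$, and by putting $\sign(y_i)$ at the indices of the $n$ largest $|y_i|$ outside $L$. Then the inequality gives $V-nt<V/2$, so $V<2kt$.

Now choose $E\subseteq H\setminus L$ with $|E|=D$, and let $w=z-z_F+\frac{3k}D\sign(y)_E$. This vector has norm $\Theta$ and at most $k+D$ nonzero coordinates. By~\eqref{eq:valid} and~\eqref{eq:zy},
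\[
(c+k+D)\Theta\ge\ps wy\ge\ps zy+2kt>(c+k)\varphi(l)+\frac V2>(c+k+D)\varphi(l).
\]
Thus $\Theta>\varphi(l)\ge\varphi(j+n)$, a contradiction.
\end{proof}

When $\Theta$ is the larger of the two, a covering vector must be correlated with a long list of signs.

\begin{lemma}\label{le:signs}
Suppose that $\Theta>\varphi(j+n)$. Let $z_0\in\{0,\pm1\}^d$ have a support $L$ with $j$ elements, and let $E\subseteq-L$ have $4D$ elements. Let $\zeta=\sigma-\sigma'$, where $\sigma,\sigma'$ are the indicator vectors of two independent uniform subsets of $E$. For any finite $Y\subseteq\RR^d$, the probability that some $y\in Y$ covers some vector
\[
x=z_0+\tfrac{3k}D\zeta+v,\qquad v\in13\eta P_{-(L\cup E)},
\]
is at most $e^{-D/2}+|Y|\exp\big(-Dn^2/(1152k^2)\big)$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\PP(\ell_0(\zeta)<D)\le e^{-D/2}$. Let $y\in Y$ and $V=\|y_{-L}\|_{(n,1)}$. The $n$ largest coordinates of $y$ outside $L$ contribute at most $V$ to $\ps\zeta y$, and the other coordinates outside $L$ are at most $V/n$ in absolute value. Hoeffding's inequality gives
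\[
\PP\Big(\ps\zeta y>V+\frac{VD}{12k}\Big)\le\exp\Big(-\frac{Dn^2}{1152k^2}\Big).
\]
Suppose that none of these $1+|Y|$ events occurs. Then $\tn x\ge\Theta$. For $y\in Y$, we have $\frac{3k}D\ps\zeta y\le V/2$, and $\ps vy\le V/2$ by~\eqref{eq:dust}. Hence $\ps xy\le\ps{z_0}y+V$. The right-hand side equals $\ps wy$ for a vector $w\in\{0,\pm1\}^d$ with $j+n\le k$ nonzero coordinates. With $c=\ell_0^{\capra}(y)$, \eqref{eq:valid} gives $\ps xy\le(c+k)\varphi(j+n)\le(c+k)\tn x$. So $y$ does not cover $x$.
\end{proof}

\subsection{Two families of matrices}
\label{sec:matrices}

The first construction is the restricted isometry argument of~\cite{CRT}, with a distortion that is allowed to grow.

\begin{lemma}\label{le:gauss}
For $m=\lceil40k\Lambda/\log\Lambda\rceil$, there exists $A\in\RR^{m\times d}$ such that $\|v\|_1\ge4\Lambda^{-1/2}\|u\|_1$ whenever $u$ is $k$-sparse and $Av=Au$.
\end{lemma}

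\begin{proof}
Let $A$ have independent centered Gaussian entries of variance $1/m$. Take a $1/\Lambda$-net of the Euclidean unit sphere of each coordinate subspace of dimension $2k$. This requires at most $\binom d{2k}(3\Lambda)^{2k}\le e^{3k\Lambda}$ points in all. For a unit vector $u$, the Chernoff bound for the tail of $\|Au\|_2^2$ below $a<1$, or above $a>1$, is $(ae^{1-a})^{m/2}$. For $a=\Lambda^{\pm1/3}$, this is at most $\Lambda^{-m/8}\le e^{-5k\Lambda}$. So some $A$ satisfies $\Lambda^{-1/6}\le\|Au\|_2\le\Lambda^{1/6}$ on all the nets. By approximation, first for the upper bound and then for the lower bound,
\[
\tfrac12\Lambda^{-1/6}\|u\|_2\le\|Au\|_2\le2\Lambda^{1/6}\|u\|_2\quad\text{for all $2k$-sparse }u .
\]
Now let $u,v$ be as in the statement. Split $[d]$ into blocks $S_1,S_2,\dots$ of $k$ indices (the last may be smaller), by decreasing $|v_i|$. Then $\sum_{i\ge2}\|v_{S_i}\|_2\le\|v\|_1/\sqrt k$ and $A(u-v_{S_1})=\sum_{i\ge2}Av_{S_i}$. It follows that
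\[
\|u\|_1\le\|v\|_1+\sqrt k\,\|u-v_{S_1}\|_2\le(1+4\Lambda^{1/3})\|v\|_1\le\tfrac14\Lambda^{1/2}\|v\|_1 .\qedhere
\]
\end{proof}

For the Euclidean source norm, we need a small set of bounded vectors that correlate strongly with every element of the kernel.

\begin{lemma}\label{le:expander}
Fix $0<\delta<1$ and $M\ge1$. There exist a matrix $A$ with $O(k\Lambda)$ rows and a set $\cT\subseteq[-1,1]^d$, with $\log|\cT|\le2\delta k\Lambda$, such that
\[
\max_{s\in\cT}\ps xs\ge M\|x\|_{(k,1)},\qquad\forall x\in\ker A .
\]
The implied constant depends only on $\delta$ and $M$.
\end{lemma}

\begin{proof}
Fix $\omega>0$ so small that $e^{-2}(3\omega)^{-1/2}(1-2\omega)\ge2M+1$. We set $D=\lceil\delta\Lambda\rceil$, $n=\lceil2\omega D\rceil$ and $\theta=e^{-2}(nD)^{-1/2}$, so that $\theta D(1-2\omega)\ge2M+1$.

First, we take a standard random expander. Let $B=O(k)$ be an integer with $2(2k/B)^\omega\le e^{-2/\delta}$, and split $m=BD$ row indices into $D$ groups of size $B$. For each $i\in[d]$, form a set $\Gamma(i)$ by drawing one row in each group, uniformly and independently. Write $\Gamma(S)=\bigcup_{i\in S}\Gamma(i)$. If $|S|=j$, each of the $Dj$ draws for $S$ repeats an earlier one with conditional probability at most $j/B$. So the property
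\begin{equation}\label{eq:expansion}
|\Gamma(S)|\ge(1-\omega)D|S|\quad\text{whenever }|S|\le2k
\end{equation}
fails with probability at most $\sum_{j=1}^{2k}\big[(ed/j)2^D(j/B)^{\omega D}\big]^j$. The bracket increases with $j$, and is at most $2e^{-\Lambda}$ at $j=2k$. We may thus assume~\eqref{eq:expansion}. Let $A$ have the columns $\mathbf 1_{\Gamma(i)}$. By~\cite[Theorem~1]{BGIKS}, \eqref{eq:expansion} implies that $\|Au\|_1\ge(1-2\omega)D\|u\|_1$ for all $2k$-sparse $u$.

Second, let $g$ be uniform in $\{\pm1\}^m$ and let $\chi$ be the function of Lemma~\ref{le:chi}. We define $s(g)\in[-1,1]^d$ by $s(g)_i=\chi\big((g_r)_{r\in\Gamma(i)}\big)$. Let $x\in\ker A\setminus\{0\}$. Start from $S=\Top_k(x)$ and, as long as some $i\notin S$ has $|\Gamma(i)\cap\Gamma(S)|>n$, add it to $S$. This stops with $|S|<2k$, because at size $2k$ we would have $|\Gamma(S)|<2kD-kn$, against~\eqref{eq:expansion}.

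Let $w=-\sign(Ax_S)_{\Gamma(S)}$, and condition on the event that $g$ agrees with $w$ on $\Gamma(S)$. This event has probability at least $4^{-kD}$. By Lemma~\ref{le:chi}, the conditional mean of $s(g)_i$ is $\theta(A^{\top}w)_i$ for $i\notin S$. As $Ax_{-S}=-Ax_S$, the conditional mean of $\ps x{s(g)}$ is at least
\[
\theta\ps{Ax_{-S}}w-\|x_S\|_1=\theta\|Ax_S\|_1-\|x_S\|_1\ge2M\|x\|_{(k,1)} .
\]
Since $\ps x{s(g)}\le d\|x\|_{(k,1)}$, the event $\ps x{s(g)}\ge M\|x\|_{(k,1)}$ has conditional probability at least $1/d$, hence probability at least $4^{-kD}/d$. Fact~\ref{fact:net}, applied to the law of $s(g)$, provides $\cT$ with $\log|\cT|\le(\delta\log4+o(1))k\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:linear}}
\label{sec:proof}

\begin{proof}[Proof of (i) and (iii)]
After deleting redundant equations, $A$ has rank $m$. If $m<k$, then $X(A,b)$ contains a $k$-sparse vector and $N_k(X(A,b))=+\infty$. So we assume that $m\ge k$, and take $I,J$ from Lemma~\ref{le:lift}. Let $Y$ cover $X(A,b)$. We may assume that $|Y|\le\binom dk$.

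Fix $0<\delta<1/10$, and set $n=\lceil\delta k\rceil$ and $D=\lceil3000\,\delta^{-2}k\Lambda\rceil$. In case (i), we take $\eta$ as in~\eqref{eq:Theta}, so that $1/\eta=O(\Lambda)$. In case (iii), we take the constant $\eta=\delta/(qa_0)$, where $a_0=(2p)^{1/(p-1)}$. In both cases, the assumption on $m$ gives
\[
\pi:=(\eta/1000)^m=e^{-o(k\Lambda)} .
\]
We call a vector $z$ supported in $I$ \emph{admissible} if $z+v\in\widehat X$ for some $v\in\eta P_J$.

\medskip
\emph{Admissible sign vectors.} Let $U,U'$ be independent uniform $s$-subsets of $I$, with $2s\le k$, and let $z=\mathbf 1_U-\mathbf 1_{U'}$. List the elements of $U$ and $U'$ in random order. A union bound over the positions in these lists gives, for any set $H$ and integer $r\ge1$,
\begin{equation}\label{eq:hit}
\PP\big(|H\cap\supp z|\ge r\big)\le2^k\Big(\frac{|H|}{|I|}\Big)^r,
\qquad
\PP\big(|U\cap U'|\ge n\big)\le2^k\Big(\frac k{|I|}\Big)^n\le\frac\pi2 .
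\end{equation}
By Lemma~\ref{le:lift}, with probability at least $\pi/2$, the vector $z$ is admissible and satisfies $2s-2n<\ell_0(z)\le2s$.

Taking $s=\lfloor(k-4n)/2\rfloor$, we obtain an admissible $z_0\in\{0,\pm1\}^d$ such that $j:=\ell_0(z_0)$ lies in $[k-6n,k-4n]$. From now on, $s=\lfloor(k-n)/2\rfloor$. With probability at least $\pi/2$,
\begin{equation}\label{eq:good}
z\text{ is admissible}\quad\text{and}\quad k-3n\le\ell_0(z)\le k-n .
\end{equation}
We claim that~\eqref{eq:good} implies
\begin{equation}\label{eq:claim}
\exists y\in Y:\quad|\Top_{D+k}(y)\cap\supp z|\ge k-6n .
\end{equation}
To prove this, let $v\in\eta P_J$ be such that $z+v\in\widehat X$, and let $y\in Y$ cover $z+v$.

\medskip
\emph{The claim in case (i).} Choose $E\subseteq I\setminus\supp z_0$ with $|E|=4D$, which is possible because $k\Lambda^2=o(d)$. Let $\sigma,\sigma',\zeta$ be as in Lemma~\ref{le:signs}. Since $\frac k{4D}\sigma\in P_I$, the vector $\frac k{4D}\zeta$ is admissible with probability at least $\pi$. In that case, multiplying by $12$ and adding $z_0$, we find $v'\in13\eta P_J$ such that $z_0+\frac{3k}D\zeta+v'\in\widehat X$. This vector is nonzero, hence covered by an element of $Y$. On the other hand,
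\[
e^{-D/2}+|Y|\exp\Big(-\frac{Dn^2}{1152k^2}\Big)\le e^{-D/2}+\binom dke^{-2.6k\Lambda}<\pi .
\]
Lemma~\ref{le:signs} therefore shows that $\Theta\le\varphi(j+n)$. As $j+n\le k-3n\le\ell_0(z)$, Lemma~\ref{le:supports} applies to $z+v$ and gives~\eqref{eq:claim}.

\medskip
\emph{The claim in case (iii).} We apply Lemmas~\ref{le:separate} and~\ref{le:psi} to $x=z+v$. In the right-hand side of~\eqref{eq:psi}, each index in $\supp z$ contributes at most $1$, and any other index $i$ contributes at most $q|v_i|/\tau$. Hence $n<q\eta k/\tau$, so $1/\tau>a_0$ and
\[
\psi(1/\tau)=\frac q\tau\Big(1-\frac{\tau^{1-p}}p\Big)\le-\frac q\tau .
\]
Using this bound on $\supp z\setminus\Top_k(y)$ in~\eqref{eq:psi}, we get $|\supp z\setminus\Top_k(y)|<\eta k\le n$. This implies~\eqref{eq:claim}.

\medskip
\emph{Counting.} By~\eqref{eq:hit} and the claim,
\[
\frac\pi2\le|Y|\,2^k\Big(\frac{D+k}{|I|}\Big)^{k-6n},\qquad\text{where}\quad\frac{D+k}{|I|}=O(\Lambda^2)e^{-\Lambda}.
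\]
Thus $\log|Y|\ge(1-6\delta-o(1))k\Lambda$. As $\delta$ is arbitrary, \eqref{eq:large} follows.
\end{proof}

For (ii) and (iv), it is enough to find matrices with at most $m$ rows, since zero rows can be appended. We use the sets of sign vectors $\cS_T$ of Lemma~\ref{le:cube}.

\begin{proof}[Proof of (ii)]
Let $A$ and $m$ be as in Lemma~\ref{le:gauss}. We set $K=k\sqrt\Lambda$ and $\cS=\cS_{K+k+1}$, and define the norm
\[
\nu(x)=\max_{j\in[d]}\frac{\|x\|_{(j,1)}}{K+j} .
\]
Equip the row space of $A$ with $\|\cdot\|_\infty$, and let $\cG$ be a $1/2$-net of its unit ball, with $|\cG|\le5^m$. By linear programming duality, the maximum of $\ps u\cdot$ on this ball is $\min\{\|v\|_1:Av=Au\}$. The maximum on $\cG$ is at least half of it. Hence
\begin{equation}\label{eq:net}
\max_{g\in\cG}\ps ug\ge\frac{2k}K\|u\|_1\quad\text{for all $k$-sparse }u .
\end{equation}
Define $F(s,s',g)\in\RR^d$ by $F(s,s',g)_i=\frac{1+s'_i}2s_i+\frac{1-s'_i}2g_i$, and set
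\[
Y=\cS\cup F(\cS\times\cS\times\cG)\subseteq[-1,1]^d,\qquad h(x)=\max_{y\in Y}\ps xy .
\]
We have $\log|Y|=O(K+m+\log d)=o(k\Lambda)$.

Let $x\in X(A,0)$. We show that $h(x)>\frac{K+k}{K+j}\|x\|_{(j,1)}$ for every $j\in[d]$. If $j>k$, this holds because the vector $\frac{K+k+1}{K+j}\sign(x)_{\Top_j(x)}$ lies in $\conv\cS$. If $j\le k$, let $S=\Top_k(x)$. The vectors $\sign(x)_S$ and $\mathbf 1_S$ lie in $\conv\cS$, and $F$ is affine in each argument. So $\conv Y$ contains $F(\sign(x)_S,\mathbf 1_S,g)=\sign(x)_S+\frac12g_{-S}$ for all $g\in\cG$. As $\ps xg=0$, \eqref{eq:net} gives
\[
h(x)\ge\|x_S\|_1+\frac12\max_{g\in\cG}\ps{-x_S}g\ge\frac{K+k}K\|x\|_{(k,1)}>\frac{K+k}{K+j}\|x\|_{(j,1)} .
\]
Thus $h>(K+k)\nu$ on $X(A,0)$.

Finally, for $r>1$, we take the symmetric source norm
\[
\tn x=\Big(\sum_{w\in\{0,\pm1\}^d}\Big|\frac{\ps xw}{K+\ell_0(w)}\Big|^r\Big)^{1/r},\qquad\text{so that}\quad\nu\le\tn\cdot\le3^{d/r}\nu .
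\]
By compactness, $h>(K+k)\tn\cdot$ on $X(A,0)$ when $r$ is large. For $y\in Y$ and any $w$, we have $\ps wy\le\|w\|_1\le(K+\ell_0(w))\tn w$, so $\ell_0^{\capra}(y)\le K$. Hence $Y$ covers $X(A,0)$. The source norm is that of a subspace of an $\ell_r$ space, so both it and its dual are strictly convex. Being symmetric, they are strictly increasing in each $|x_i|$, and $\ell_0$ is Capra-convex.
\end{proof}

\begin{proof}[Proof of (iv)]
Fix $0<\delta<1$, and take $A$ and $\cT$ from Lemma~\ref{le:expander} with $M=4/\delta$. Let $x\in X(A,0)$ be scaled so that $\|x\|_{(k,1)}=\delta k$. Round its coordinates towards zero to get an integer vector $\hat x$, with support $G$. Then $|G|\le\|\hat x\|_1\le\|x_G\|_1\le\delta k$. Let $u=x_{-G}$ and $R=\|u\|_2^2\le d$. For $t\in[d]$ and $s\in\cT\cup\cS_{4k}$, the vector $y=\hat x+ts_{-G}$ satisfies
\begin{align*}
2\ps xy-\|x\|_2^2-\|y\|_{(k,2)}^2&\ge2t\ps us-\|x-\hat x\|_2^2-kt^2\\
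&\ge2t\ps us-R-\delta k-kt^2 .
\end{align*}
If the last quantity is positive, then $y$ separates $x$.

If $R\le4k$, we take $t=1$ and $s\in\cT$ with $\ps xs\ge4k$. Then $\ps us\ge(4-\delta)k$, and the quantity is at least $3(1-\delta)k>0$. If $R>4k$, then $2\sqrt{k/R}\,u\in\conv\cS_{4k}$, so some $s\in\cS_{4k}$ has $\ps us\ge2\sqrt{kR}$. We take $t=\lceil\sqrt{R/k}\rceil=\lambda\sqrt{R/k}$, where $1\le\lambda\le2$. The quantity is at least $(4\lambda-\lambda^2-1)R-\delta k>0$.

There are at most $\binom{2d+\lfloor\delta k\rfloor}{\lfloor\delta k\rfloor}=e^{(\delta+o(1))k\Lambda}$ possible vectors $\hat x$. By Lemma~\ref{le:separate}, $\log N_k(X(A,0))\le(3\delta+o(1))k\Lambda$. For each fixed $\delta$, the matrix $A$ eventually has at most $m$ rows. Letting $\delta$ tend to zero slowly enough gives~\eqref{eq:small}.
\end{proof}

\section{Exact exponents for the $\ell_p$ source norms}
\label{sec:exponent}

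We now look for a single lower bound that serves all constraint sets staying away from the $k$-sparse vectors. The source norm is $\|\cdot\|_p$ and, for $0<\eps<1$, we set
\[
X_\eps=\{x\ne0:\|x-x_{\Top_k(x)}\|_p\ge\eps\|x\|_p\}.
\]
For $1<p<\infty$ and $0<\alpha<1<\beta$, let $u,w>0$ be the solution of the linear system $u\beta+w\alpha=u\beta^p+w\alpha^p=1$. We define
\begin{equation}\label{eq:gamma}
\Phi(\alpha,\beta)=\alpha^p(u+w-1),\qquad
\rho=\sup_{\alpha,\beta}\frac{\big(\eps^{-p}\Phi(\alpha,\beta)-1\big)_+}{\beta^p},\qquad
\gamma_p(\eps)=\frac\rho{1+\rho} .
\end{equation}
We have $u<1$ and $u+w<1/\alpha$, and $u+w>1$ by H\"older's inequality. So $0<\Phi(\alpha,\beta)<\alpha^{p-1}(1-\alpha)$. Thus $\rho$ is a finite convex function of $\eps^{-p}$, the function $\gamma_p$ is continuous, and $\gamma_p(\eps)\to1$ as $\eps\to0$.

\begin{theorem}\label{th:exponent}
Fix $p\in[1,\infty]$ and $0<\eps<1$, and assume~\eqref{eq:regime}.
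\begin{itemize}
\item If $p\in\{1,\infty\}$, then $N_k(X_\eps)=+\infty$.
\item If $1<p<2$, there is a constant $C=C(p,\eps)$ such that
\[
\tfrac12k(d/k)^{2/p-1}\le\log N_k(X_\eps)\le Ck(d/k)^{2/p-1} .
\]
\item If $2\le p<\infty$, then
\[
N_k(X_\eps)=\binom dk^{\gamma_p(\eps)+o(1)},
\]
and $\gamma_p(\eps)=0$ if and only if $\eps\ge p^{-1/p}q^{-1/q}$.
\end{itemize}
\end{theorem}

The critical value of $\eps$ is the constant in the Stechkin-type inequality of~\cite[Theorem~2.5]{FR}. In \S\ref{sec:extremal}, we find how many coordinates of $x$ a separating vector has to locate. We deduce the theorem in \S\ref{sec:proof2}.

\subsection{Separating vectors with few large coordinates}
\label{sec:extremal}

Vectors with some large coordinates and a tail of constant modulus appear in the computation of the $(p,k)$-support norms~\cite{MPS}. The next lemma shows that about $\gamma_p(\eps)k$ large coordinates are always enough.

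\begin{lemma}\label{le:extremal}
Let $1<p<\infty$, $\delta>0$ and $x\in X_\eps$. Let $r$ be an integer with $(\gamma_p(\eps)+\delta)k\le r<k$, and let $G=\Top_r(x)$. There exist $t>0$ and numbers $h_i\ge t$, for $i\in G$, such that
\[
\sum_{i\in G}h_i^q+(k-r)t^q=1,\qquad
\sum_{i\in G}h_i|x_i|+t\|x_{-G}\|_1\ge\Big(1-\frac{\eps^{2p}\delta}2\Big)^{-1/q}\|x\|_p .
\]
\end{lemma}

\begin{proof}
We may assume that $x_1\ge\dots\ge x_d\ge0$ and, after scaling, that $\sum_{i>r}x_i=\sum_{i>r}x_i^p=:R$. Then $\beta:=x_{r+1}\ge1$ and $\alpha:=x_{k+1}>0$. We set $\Delta=R-(k-r)$, $W=\|x\|_p^p$ and $\Sigma=\sum_{i>k}x_i^p$, so that
\begin{equation}\label{eq:Sigma}
R\ge\Sigma\ge\eps^pW\ge\eps^p(r\beta^p+R).
\end{equation}
We claim that $\Delta\ge\eps^{2p}\delta W/2$. If $\alpha\ge1$, then $\Delta\ge\Sigma$ and the claim follows from~\eqref{eq:Sigma}.

Suppose that $\alpha<1$. The scaling then forces $\beta>1$. Let $g(a)=c_1a-c_2a^p$ be determined by $g(\alpha)=g(\beta)=\alpha^p$. As $g(\beta)/\beta<g(\alpha)/\alpha$, we have $c_2>0$. So $g$ is concave, and $g(a)\ge\min(a,\alpha)^p$ on $[0,\beta]$. Moreover, $c_1-c_2=ug(\beta)+wg(\alpha)=(u+w)\alpha^p$. Summing over the $x_i$ with $i>r$ gives $\Sigma+(k-r)\alpha^p\le(u+w)\alpha^pR$. By~\eqref{eq:gamma}, it follows that
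\[
\Sigma\le\Phi(\alpha,\beta)R+\alpha^p\Delta\le\eps^p(1+\rho\beta^p)R+\alpha^p\Delta .
\]
With~\eqref{eq:Sigma}, we get $(\alpha/\beta)^p\Delta\ge\eps^p(r-\rho R)$. Since $r-\rho R=(1+\rho)(r-\gamma_p(\eps)k)-\rho\Delta$, this gives
\[
\big((\alpha/\beta)^p+\eps^p\rho\big)\Delta\ge\eps^p(1+\rho)\delta k ,
\]
hence $\Delta\ge\eps^p\delta k$. Therefore $\eps^pW\le R\le\Delta+k\le2\Delta/(\eps^p\delta)$, which is the claim.

We take $t=(W-\Delta)^{-1/q}$ and $h_i=tx_i^{p-1}$. The first sum in the statement equals $1$, and the second equals $tW=(1-\Delta/W)^{-1/q}\|x\|_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exponent}}
\label{sec:proof2}

\begin{proof}
\emph{The cases $p\in\{1,\infty\}$.} By~\cite[\S3]{LCD}, the supremum of all Capra-affine minorants at $x\ne0$ is $1$ if $p=1$, and $\|x\|_1/\|x\|_\infty$ if $p=\infty$. In the second case, the vector of $X_\eps$ with one coordinate $1$, $k$ coordinates $\eps$ and zeros elsewhere gives the value $1+k\eps\le k$. So $X_\eps$ cannot be covered. From now on $1<p<\infty$, and we count separating vectors, by Lemma~\ref{le:separate}.

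\medskip
\emph{Upper bounds.} Fix $0<\eps'<\eps$ and $0<\delta<1-\gamma_p(\eps')$. We set $r=\lceil(\gamma_p(\eps')+\delta)k\rceil$ and $\kappa=(1-\eps'^{2p}\delta/2)^{-1/q}>1$. Fix an integer $L$ such that
\[
L^{-1/q}\le\eps^p-\eps'^p\quad\text{and}\quad\kappa(1-L^{-1/q})^{1/p}>(1+1/L)^{1/q}.
\]
Let $T=Lk$ if $p\ge2$, and $T=(Lk)^{2/q}d^{1-2/q}$ if $p<2$. By Lemma~\ref{le:cube}, $\conv\cS_T$ contains every $v\in[-1,1]^d$ with $\|v\|_q^q\le Lk$. Let $x\in X_\eps$ with $\|x\|_p=1$, and let $S=\Top_{Lk}(x)$.

Suppose first that $\|x_{-S}\|_p^p>L^{-1/q}$. Outside $S$ we have $|x_i|^p\le1/(Lk)$. So the vector $v$ with $v_i=(Lk)^{1/q}\sign(x_i)|x_i|^{p-1}$ outside $S$, and zero on $S$, lies in $\conv\cS_T$. As $\ps xv>k^{1/q}$, some $s\in\cS_T$ separates $x$.

Otherwise $x_S\in X_{\eps'}$, and Lemma~\ref{le:extremal} applied to $x_S$ provides $G$, $(h_i)$ and $t$. Since $\sign(x)_{S\setminus G}\in\conv\cS_T$, some $s\in\cS_T$ satisfies $\ps{x_{-G}}s\ge\|x_{S\setminus G}\|_1$. Round $h_i^q$ and $t^q$ up to multiples $\bar h_i^q$ and $\bar t^q$ of $1/(Lk)$. Let $y_i=\sign(x_i)\bar h_i$ on $G$, and $y_i=\bar ts_i$ elsewhere. Then
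\[
\ps xy\ge\kappa\|x_S\|_p>(1+1/L)^{1/q}\ge\|y\|_{(k,q)},
\]
so $y$ separates $x$. The rounded values are described by $r+1$ positive integers with sum at most $(L+1)k$. Counting also the sets $G$ and the signs on $G$, we get
\[
N_k(X_\eps)\le|\cS_T|\Big(1+\binom dr2^{(L+2)k}\Big).
\]
Hence $\log N_k(X_\eps)\le r\Lambda+O(T+\log d)$. If $p<2$, the term $T$ dominates and gives the stated bound. If $p\ge2$, we let $\delta\to0$ and $\eps'\to\eps$.

\medskip
\emph{Lower bound for $p<2$.} The set $X_\eps$ contains $\{\pm1\}^d$. If $\|y\|_{(k,q)}=1$, then $\|y\|_q^q\le d/k$ and, as $q>2$, $\|y\|_2^2\le dk^{-2/q}$. By Hoeffding's inequality, the proportion of $x\in\{\pm1\}^d$ with $\ps xy>d^{1/p}$ is at most $\exp\big(-\frac12k(d/k)^{2/p-1}\big)$.

\medskip
\emph{Lower bound for $p\ge2$.} We may assume that $\rho>0$. Fix $0<\rho'<\rho$, and $\alpha,\beta$ such that $\Phi(\alpha,\beta)>\eps^p(1+\rho'\beta^p)$. We set $n=k/(1+\rho')$, $k_1=\lfloor un\rfloor$, $k_2=\lfloor wn\rfloor$ and
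\[
R=\sup_{\tau>0}\big(k_1\psi(\beta/\tau)+k_2\psi(\alpha/\tau)\big)
=\frac{(k_1\beta+k_2\alpha)^q}{(k_1\beta^p+k_2\alpha^p)^{q-1}}=(1+o(1))n .
\]
Let $r=\lfloor k-R\rfloor=(\rho'+o(1))n$. Fix a set $E$ of $k_2$ indices, let $U$ be a uniform subset of $-E$ with $r+k_1\le k$ elements, and let $x=\beta\mathbf 1_U+\alpha\mathbf 1_E$. This vector lies in $X_\eps$, because
\[
\|x-x_{\Top_k(x)}\|_p^p=(\Phi(\alpha,\beta)+o(1))n\quad\text{and}\quad\|x\|_p^p=(1+\rho'\beta^p+o(1))n .
\]
Suppose that $y$ separates $x$ and that $|U\cap\Top_k(y)|\le r$. Take $\tau$ and $G$ from Lemma~\ref{le:psi}. At least $k_1$ indices of $U$ lie outside $G$. If $\tau\ge\alpha$, then $G\cap E=\emptyset$, and the right-hand side of~\eqref{eq:psi} is at most $r+k_1\psi(\beta/\tau)+k_2\psi(\alpha/\tau)$. If $\tau<\alpha$, it is at most $r+k_1\psi(\beta/\alpha)+k_2\psi(1)$. Both quantities are at most $r+R\le k$, which contradicts~\eqref{eq:psi}.

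A given $y$ thus separates $x$ with probability at most $2^k\big(k/(d-k_2)\big)^r$. Therefore $\log N_k(X_\eps)\ge\big(\frac{\rho'}{1+\rho'}-o(1)\big)k\Lambda$, and we let $\rho'\to\rho$.

\medskip
\emph{The critical value.} As $\beta\to\infty$, we have $u\to0$ and $w\to1/\alpha$. So $\sup\Phi=\max_\alpha\alpha^{p-1}(1-\alpha)=(p^{-1/p}q^{-1/q})^p$. Finally, $\rho=0$ if and only if $\eps^p\ge\sup\Phi$.
\end{proof}

\section{Graphical representation and discussion}
\label{sec:discussion}

\subsection{The exponent for the $\ell_2$ source norm}

For $p=2$ and $\eps=\sin\vartheta$, the set $X_\eps$ consists of the vectors that make an angle at least $\vartheta$ with every nonzero $k$-sparse vector. By Lemma~\ref{le:separate}, $N_k(X_\eps)$ is the least number of open spherical caps that cover these directions and contain no $k$-sparse vector.

Here $\Phi(\alpha,\beta)=\alpha(1-\alpha)(1-1/\beta)$. For $\eps<1/2$, the supremum in~\eqref{eq:gamma} is attained at $\alpha=1/2$ and $1/\beta=\frac23(1-4\eps^2)$, and equals $(1-4\eps^2)^3/(27\eps^2)$. We obtain
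\begin{equation}\label{eq:gamma2}
\gamma_2(\eps)=\frac{(1-4\eps^2)_+^3}{(1-\eps^2)(1+8\eps^2)^2} .
\end{equation}
The exponent is positive exactly when $\vartheta<30^\circ$, and it vanishes to third order at that angle (Figure~\ref{fig}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\begin{axis}[width=10cm,height=5.5cm,axis lines=left,xmin=0,xmax=40,ymin=0,ymax=1.05,
  xlabel={angle $\vartheta$ in degrees},ylabel={$\gamma_2(\sin\vartheta)$}]
\addplot[blue,very thick,domain=0:30,samples=100]
  {(1-4*sin(x)^2)^3/((1-sin(x)^2)*(1+8*sin(x)^2)^2)};
\addplot[blue,very thick] coordinates {(30,0) (40,0)};
\end{axis}
\end{tikzpicture}
\caption{The limit~\eqref{eq:gamma2} of $\log N_k(X_{\sin\vartheta})/\log\binom dk$}
\label{fig}
\end{figure}

\subsection{Discussion}

First, we draw the consequences for algorithms. Consider a method that fixes a symmetric source norm, accumulates Capra-affine minorants of $\ell_0$, and takes as its lower bound the infimum of their maximum over $X(A,b)$. In the range of Theorem~\ref{th:linear}(i), it must generate at least $\binom dk^{1-o(1)}$ minorants before this bound exceeds $k$. This is so for every choice of iterates and subgradients. The range includes $m=O(k)$, which is enough for $k$-sparse solutions of generic systems to be unique. For the Euclidean source norm, the obstruction disappears only when $m$ reaches the order $k\log(d/k)$. At that order, $\ell_1$ minimization can already recover all $k$-sparse vectors (see~\cite{FR}).

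Second, we point out the limits of the results. The lower bounds concern proofs of optimality, and do not prevent a method from finding a sparse solution early. The upper bounds assert that small models exist for suitable matrices, and say nothing about the cost of minimizing these models. The two thresholds are determined in order of magnitude only.

Third, the symmetry assumption is natural, since $\ell_0$ has the same invariances. It also cannot simply be removed, as the following construction shows.

\begin{proposition}
Let $X\subseteq\RR^d\setminus\{0\}$ be such that the closure of $\{x/\|x\|_2:x\in X\}$ contains no $k$-sparse vector. There exists a source norm for which $N_k(X)\le2de^{C_0(k+1)}$, where $C_0$ is the constant of Lemma~\ref{le:cube}.
\end{proposition}

\begin{proof}
Let $Y=\{\pm s:s\in\cS_{k+1}\}$ and $h(x)=\max_{y\in Y}\ps xy$, so that $\|x\|_{(k+1,1)}\le h(x)\le\|x\|_1$. By compactness, there exists $K>0$ such that $h(x)\ge(1+k/K)\|x\|_{(k,1)}$ on $X$. We take
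\[
\tn x=\max\Big(\frac{h(x)}{K+k+1},\ \max_{j\in[k]}\frac{\|x\|_{(j,1)}}{K+j}\Big).
\]
Every $y\in Y$ satisfies~\eqref{eq:valid} with $c=K$: use the first term if $\ell_0(w)>k$, and the second otherwise. Since $h>(K+k)\tn\cdot$ on $X$, the set $Y$ covers $X$.
\end{proof}

\section{Conclusion}

Under $o\big(k\log(d/k)/\log\log(d/k)\big)$ linear equations, a polyhedral-like lower bound needs essentially as many pieces as there are supports to prove that $\ell_0>k$, whatever the matrix and the symmetric source norm. This threshold is optimal in order, and it becomes $k\log(d/k)$ for the Euclidean norm. On the vectors at a fixed relative distance from the $k$-sparse ones, the number of pieces is governed by the explicit exponent $\gamma_p$ when $2\le p<\infty$. When $1<p<2$, it exceeds every fixed power of the number of supports.

\appendix

\section{Background on random signs}
\label{app}

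\subsubsection*{Convex hulls of few sign vectors}

We use the $\eps$-net theorem of Haussler and Welzl in the following form.

\begin{fact}[{see \cite[\S\S10.2--10.3]{Matousek}}]\label{fact:net}
There is an absolute constant $C$ with the following property. For every finitely supported probability measure on $\RR^d$ and every $0<\pi\le1/2$, some subset of the support with at most $C(d/\pi)\log(1/\pi)$ points meets every closed halfspace of measure at least $\pi$.
\end{fact}

The next lemma is a variant of the results of~\cite{GH,LPRT} on random polytopes. We give a proof because we need the inclusion with no loss in the size of the cube. The use of Fact~\ref{fact:net} for such inclusions follows~\cite{Naszodi}.

\begin{lemma}\label{le:cube}
There is an absolute constant $C_0$ such that, for every $T\ge1$, some set $\cS_T\subseteq\{\pm1\}^d$ with $|\cS_T|\le de^{C_0T}$ satisfies
\[
\conv\cS_T\supseteq\{v\in[-1,1]^d:\|v\|_2^2\le T\}.
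\]
\end{lemma}

\begin{proof}
Let $v$ belong to the right-hand side and let $x\ne0$. We set $w_i=\sign(x_i)$ if $|v_i|>1/2$, and $w_i=v_i$ otherwise. Then $\ps xw\ge\ps xv$ and $\|w\|_2^2\le4T$. Let $\PP$ be the uniform law on $\{\pm1\}^d$, and let $\PP'$ have the density $f(s)=\prod_i(1+w_is_i)$ with respect to $\PP$.

Under $\PP'$, the variables $s_i-w_i$ are independent and centered. Each of them either vanishes, or is bounded by $3/2$ and has variance at least $3/4$. So $Z=\ps x{s-w}$ satisfies $\EE'Z^4\le3(\EE'Z^2)^2$. H\"older's inequality gives
\[
\tfrac13\EE'Z^2\le(\EE'|Z|)^2=4(\EE'Z_+)^2\le4\,\EE'Z^2\;\PP'(Z\ge0).
\]
Hence $\PP'(Z\ge0)\ge1/12$, which also holds if $Z$ vanishes. As $\EE f^2=\prod_i(1+w_i^2)\le e^{4T}$, the Cauchy--Schwarz inequality yields $\PP\big(\ps xs\ge\ps xv\big)\ge e^{-4T}/144$. By Fact~\ref{fact:net}, a set of the stated size meets all these halfspaces. No $v$ can then be strictly separated from its convex hull.
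\end{proof}

\subsubsection*{A bounded function with linear conditional means}

\begin{lemma}\label{le:chi}
Let $1\le n\le D$, let $\theta=e^{-2}(nD)^{-1/2}$, and let $g$ be uniform in $\{\pm1\}^D$. There exists $\chi:\{\pm1\}^D\to[-1,1]$ such that
\[
\EE\big[\chi(g)\mid(g_i)_{i\in K}\big]=\theta\sum_{i\in K}g_i\quad\text{whenever }|K|\le n .
\]
\end{lemma}

\begin{proof}
Let $Z=\sum_ig_i$, and let $f$ be a polynomial in $g$ of degree at most $n$. Hypercontractivity gives $\|Z\|_{L^{n+1}}\le\sqrt{nD}$ and $\|f\|_{L^2}\le e^n\|f\|_{L^1}$ \cite[Theorems~9.21 and~9.22]{ODonnell}. By H\"older's inequality,
\[
\|f\|_{L^{1+1/n}}\le\|f\|_{L^1}^{1-2/(n+1)}\|f\|_{L^2}^{2/(n+1)}\le e^2\|f\|_{L^1},
\]
and so $\theta|\EE[fZ]|\le\|f\|_{L^1}$. By the Hahn--Banach theorem, there exists $\chi$ with $|\chi|\le1$ such that $\EE[f\chi]=\theta\,\EE[fZ]$ for all such $f$. Every function of $(g_i)_{i\in K}$ has degree at most $n$, and the result follows.
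\end{proof}

\end{document}
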